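# Consistency of the augmentation graph Laplacian: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral contrastive learning trains a network to reproduce the first eigenvectors of a graph built on augmented data. Li and Neuman (2026) state that the Laplacian of this graph converges, pointwise and spectrally, to a weighted Laplace–Beltrami operator. We show that these statements are false as printed, already for uniform data on a circle, because the edge weights have a much smaller bandwidth than the normalization presumes. We then identify the correct normalization and limit, and give a short proof of both forms of consistency for the same graph. The argument covers the whole original parameter range. It also allows the weight bandwidth to equal the connectivity radius, in which case it yields the originally announced rates and probabilities. Its ingredients are one Gaussian integral, Bernstein's inequality and one partition of unity. Network approximability follows by an explicit construction.

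## 1 Introduction

Data augmentation lets a learner extract features from unlabeled data by comparing perturbed copies of the same example. HaoChen et al. (2021) model this with an *augmentation graph*, in which two augmented points are strongly linked if they are likely to share a natural parent. The minimizers of their contrastive loss are spectral embeddings of this graph. Their guarantees assume that some neural network realizes such a minimizer.

To justify this assumption, Li and Neuman (2026), henceforth [LN], study Gaussian augmentations of data on an $m$-dimensional manifold. They join points at distance at most $\varepsilon$ and use weights of bandwidth $w=\varepsilon^\tau$, with $\tau>2$. Their main theorems assert pointwise and spectral convergence at rate $\varepsilon$ once the number $n$ of points satisfies

$$C\Big(\frac{\log n}{n}\Big)^{\frac1{m+4}}\le\varepsilon\ll1. \tag{1.1}$$

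**These theorems are false as printed, so we do not prove them in that form.** We disprove them in Proposition 3 and prove corrected versions in Theorems 4–6. There are three main corrections.

1. The constant in front of the limit operator must be replaced by a quantity of order $(w/\varepsilon)^{m+2}$.
2. For sampling density $\rho$, the limit is $-\frac1{2\rho}\operatorname{div}(\rho^3\nabla\,\cdot\,)$, and its eigenfunctions are normalized with respect to the sampling measure.
3. The required sample size is governed by $w$.

If one keeps the data of [LN] and sets $w=\varepsilon$, the rate $\varepsilon$ does hold throughout (1.1). Our contributions fall into two areas.

**Manifold learning.** We know of no analysis of this graph other than [LN]. Its pointwise argument passes through a chain of auxiliary operators and needs bounds on two derivatives of the density of the projected data. We instead use one Gaussian integral, which describes both the weights and the law of the data, and we never differentiate the latter. The remaining steps are the usual Taylor expansion and concentration bound (Hein et al., 2007). That noise enters a Gaussian kernel through one factor per endpoint is familiar from Landa et al. (2021).

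For spectral convergence, the closest work is Calder and García Trillos (2022), which [LN] follows. From it we take the idea of using sampled eigenfunctions as approximate eigenvectors. That proof first locates the graph eigenvalues to within a spectral gap, using an $\infty$-optimal transport map and asymptotically sharp energy comparisons in both directions (Burago et al., 2014; García Trillos et al., 2020). Cheng and Wu (2022) carry out this preliminary step with heat kernel estimates. García Trillos et al. (2025) and Divol (2026) obtain sharper bounds for standard graphs through multiscale Poincaré inequalities. Ageev and Aizenbud (2026) treat arbitrary bounded noise, taking the theorem of Calder and García Trillos as an input.

Our proof does not locate the eigenvalues in advance. It needs one energy inequality, at one scale, with an unspecified constant. The loss in the constant is absorbed by sampling more eigenfunctions. The tools are classical: constant-factor comparisons by partitions of unity (see Mantuano, 2005), and the quasimode argument of semiclassical analysis (see Helffer and Sjöstrand, 1984). We use no lemma of [LN] and no convergence theorem for graph Laplacians.

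**Approximation theory.** [LN] obtain their networks from a general approximation theorem on manifolds. We write one down using the extension formula of McShane (1934). Being globally Lipschitz, it is also accurate at the augmented points, which lie off the manifold.

### 1.1 An example

The obstruction is visible in a short computation. If $\mu$ is the law of the natural data, the weight between $x,x'\in\mathbb R^d$ is

$$\omega(x,x')=\int \exp\Big(-\frac{|x-\zeta|^2+|x'-\zeta|^2}{2w^2}\Big)d\mu(\zeta). \tag{1.2}$$

The parallelogram identity gives

$$\omega(x,x')=e^{-|x-x'|^2/4w^2}\int e^{-|\zeta-(x+x')/2|^2/w^2}d\mu(\zeta)\le Cw^m e^{-|x-x'|^2/4w^2}. \tag{1.3}$$

Hence $\omega(x,x')\,|x-x'|\le Cw^{m+1}$. For the graph Laplacian (2.1) of [LN], a Lipschitz function $F$, and a vertex $\bar x_i$ with $N_i$ neighbors, it follows that

$$|\mathcal L_{\rm aug}F(\bar x_i)|\le C\operatorname{Lip}(F)\,\frac{N_i}{n}\,\frac{w}{\varepsilon^{m+2}}. \tag{1.4}$$

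On a circle with $\tau=4$, this is $O(\varepsilon)$ for *every* configuration of points. So $\mathcal L_{\rm aug}F$ tends to zero, whereas the limit stated in [LN] is a nonzero multiple of the second derivative.

### 1.2 Outline

Sections 2 and 3 fix the model and the settings, and Section 4 states the results. Section 5 gives the counterexamples. Sections 6, 7 and 8 prove pointwise consistency, spectral consistency and realizability. The appendices contain a concentration bound and the evaluation of the Gaussian integral.

## 2 Preliminary

### 2.1 Augmented data and the graph Laplacian

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected $m$-dimensional manifold without boundary, with volume measure $\mathcal V$. Let $\mu=\rho\,d\mathcal V$ be a probability measure with $\rho\in C^2(\mathcal M)$ and $\rho>0$.

The natural points are i.i.d. with law $\mu$. Each is the parent of a *family* of augmented points, obtained by adding independent $N(0,\sigma^2I_d)$ vectors. The family sizes are fixed in advance, and the augmented points are $\bar x_1,\dots,\bar x_n$. With $\omega$ as in (1.2), the augmentation graph Laplacian is

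$$\mathcal L_{\rm aug}F(\bar x_i)=\frac1{nw^m\varepsilon^{m+2}}\sum_{j:\,|\bar x_i-\bar x_j|\le\varepsilon}\omega(\bar x_i,\bar x_j)\big(F(\bar x_i)-F(\bar x_j)\big). \tag{2.1}$$

**Assumption 1.** Each family has at most $C_0$ members. All augmented points lie in the tube $\mathcal N=\{x:\operatorname{dist}(x,\mathcal M)<s\}$.

Both conditions are standing assumptions in [LN]. Accordingly, all probabilities are conditional on the second. That event is an intersection of one event per family, so the families remain independent. To obtain unconditional statements, add the Gaussian union bound $2dn\,e^{-s^2/(2d\sigma^2)}$ to each failure probability. We write $P_j$ for the conditional law of $\bar x_j$.

### 2.2 Basic assumptions and convention

**Parameters.** Our $w,\sigma,s$ are the $\varepsilon_{\rm w},\varepsilon_{\rm p},\varepsilon_{\rm n}$ of [LN]. Fix $\eta>0$.

**Assumption 2.** We have $0<w\le\varepsilon\le\varepsilon_0$, $\ 0<s\le\varepsilon w$, and $0<\sigma\le\eta^{1/d}s$.

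For small $\varepsilon$, this includes the regime of [LN]:

$$w=\varepsilon^\tau,\qquad s=\varepsilon^{\tau+1},\qquad\sigma=\eta^{1/d}s,\qquad\tau>2. \tag{2.2}$$

**Constants.** The positive constants $C,c$, the small threshold $\varepsilon_0$, and the constants in $O(\cdot)$ and $\asymp$ depend only on the embedded manifold, $\rho$, $\eta$ and $C_0$. Subscripts mark further dependence. We write $|\cdot|$ for the Euclidean norm.

**Coordinates on the manifold.** Identify $T_z\mathcal M$ isometrically with $\mathbb R^m$. By compactness, there is $r>0$ such that each $\mathcal M\cap B(z,r)$ is covered by a chart

$$\varphi_z(v)=z+v+\xi_z(v),\qquad|v|<r,\qquad\xi_z(v)\perp T_z\mathcal M,\qquad\xi_z(v)=O(|v|^2),$$

whose derivatives are bounded uniformly in $z$. In particular,

$$0\le|\varphi_z(u)-\varphi_z(v)|^2-|u-v|^2\le C(|u|^4+|v|^4). \tag{2.3}$$

We take $r$ so small that $|\varphi_z(v)-z|^2\le2|v|^2$. The metric in this chart is $I+O(|v|^2)$. Thus $d\mathcal V=(1+O(|v|^2))\,dv$, and the gradient and Laplacian $\Delta_{\mathcal M}$ of $f$ at $z$ are the Euclidean ones of $f_z:=f\circ\varphi_z$ at $0$. Integrating in the chart gives, for fixed $c>0$ and $p\ge0$,

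$$\int_{\mathcal M}|z-\zeta|^pe^{-c|z-\zeta|^2/t^2}d\mathcal V(\zeta)\le C_{c,p}\,t^{m+p},\qquad0<t\le1. \tag{2.4}$$

This also proves the inequality in (1.3), since $|y-\zeta|\ge|z-\zeta|/2$ when $z\in\mathcal M$ is nearest to $y$.

**Coordinates on the tube.** Each $x\in\mathcal N$ is uniquely $z+\nu$, where $z=Qx$ is the nearest point of $\mathcal M$ and $\nu\perp T_z\mathcal M$. Moreover $dx=(1+O(s))\,d\nu\,d\mathcal V(z)$. We always write $x=z+\nu$, $x'=z'+\nu'$ and $z_i=Q\bar x_i$. For $\zeta\in\mathcal M$ we have $|\langle\nu,z-\zeta\rangle|\le Cs|z-\zeta|^2$, and therefore

$$|x-\zeta|^2=|\nu|^2+(1+O(s))|z-\zeta|^2,\qquad|x-x'|^2=(1+O(s))|z-z'|^2+O(s^2). \tag{2.5}$$

## 3 Setup

### 3.1 Setting for pointwise consistency

**Setting I.** Assumptions 1 and 2 hold. Put

$$\alpha=\pi^{m/2},\qquad Z=\int_{|v|\le\varepsilon}v_1^2\,e^{-|v|^2/4w^2}dv\asymp w^{m+2},\qquad\kappa=\frac Z{\varepsilon^{m+2}}.$$

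The normalized graph Laplacian and its limit are

$$L=\frac{\mathcal L_{\rm aug}}{\alpha\kappa},\qquad\Delta_{\lim}f=-\frac1{2\rho}\operatorname{div}(\rho^3\nabla f)=-\frac12\rho^2\Delta_{\mathcal M}f-\frac32\rho\,\nabla\rho\cdot\nabla f.$$

In place of $\kappa$, [LN] use $\beta=\int_{|v|\le1}v_1^2\,dv$, which results from deleting the Gaussian in $Z$. In place of $\Delta_{\lim}$, they use $\Delta_{\rm aug}=-\frac12\operatorname{div}(q^2\nabla\,\cdot\,)$. Here $q(z)$ is the integral of the unconditioned density of an augmented point over the normal disk $\{z+\nu:|\nu|<s\}$.

### 3.2 Setting for spectral consistency

**Setting II.** Setting I holds, and $\mathbb R^n$ carries the inner product $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$. The eigenvalues of $L$ are $\hat\lambda_1\le\dots\le\hat\lambda_n$. The operator $\Delta_{\lim}$ is self-adjoint on $L^2(\mu)$, with quadratic form $\frac12\int|\nabla f|^2\rho^3d\mathcal V$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots\to\infty$, with an orthonormal eigenbasis $f_1,f_2,\dots$. For a function $f$ on $\mathcal M$, we write $\mathbf f=(f(z_i))_{i\le n}$.

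Since $\rho$ is only $C^2$, the eigenfunctions need not be $C^3$. We therefore use the weaker norm

$$\|f\|_*=\|f\|_{C^2}+\sup_{z\in\mathcal M,\ 0<|v|<r}\frac{|f_z(v)+f_z(-v)-2f_z(0)-D^2f_z(0)[v,v]|}{|v|^3}\le C\|f\|_{C^3}.$$

It is finite for every eigenfunction $f$, by standard elliptic regularity. Indeed, Schauder theory gives $f\in C^2$, so

$$\Delta_{\mathcal M}f=-3\nabla\log\rho\cdot\nabla f-2\lambda\rho^{-2}f\in C^1.$$

The endpoint Schauder theorem says that $\Delta_{\mathcal M}f\in C^1$ places $f$ in the Zygmund class $C^3_*$ (Taylor, 2011, Ch. 13, §8 and Ch. 14, §4). This gives $|D^2f_z(v)+D^2f_z(-v)-2D^2f_z(0)|\le C_f|v|$, and Taylor's formula with integral remainder yields $\|f\|_*<\infty$.

### 3.3 Setting for realizability

**Setting III.** Setting II holds, $k\le n$, and $a>0$ is such that $aI-\mathcal L_{\rm aug}$ is positive semidefinite. The spectral contrastive problem is

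$$\min_{Y\in\mathbb R^{n\times k}}\|YY^\top-aI+\mathcal L_{\rm aug}\|_F^2. \tag{3.1}$$

For a ReLU network $f_\theta:\mathbb R^d\to\mathbb R^k$, the matrix $Y_\theta$ has rows $f_\theta(\bar x_i)$.

## 4 Main results

**A negative result.**

**Proposition 3.** *Let $\mathcal M\subset\mathbb R^2$ be the circle of length one, with arclength coordinate $t$ and $\rho\equiv1$. Take one augmented point per parent, $\varepsilon=n^{-1/6}$, and the parameters (2.2). Each of the following holds with probability tending to one.*

*(i) For any fixed $\tau>2$ and $f(t)=\cos2\pi t$,*
$$\max_i|\mathcal L_{\rm aug}(f\circ Q)(\bar x_i)-\alpha\beta\Delta_{\rm aug}f(z_i)|\ge c.$$

*(ii) For $\tau=66$, we have $\|\hat f-\mathbf f\|_n\ge c$ for every unit second eigenvector $\hat f$ of $\mathcal L_{\rm aug}$ and every unit second eigenfunction $f$ of $\Delta_{\rm aug}$.*

The pointwise and spectral theorems in Section 4 of [LN] assert that both quantities are $O(\varepsilon)$, except with probability $O(n\exp(-cn^{1/6}))$. To see this, take $\delta=\varepsilon$ in the first theorem. In the second, take $\iota_2=\varepsilon/4$ and $\iota_1$ a small constant. All their hypotheses then hold for large $n$, so both theorems are false.

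**A pointwise consistency result.**

**Theorem 4.** *Assume Setting I. Let $f\in C^3(\mathcal M)$, and let $F:\mathcal N\to\mathbb R$ be measurable with $|F-f\circ Q|\le\ell s$. For $\varepsilon\le\delta\le1/w$, with probability at least $1-2n\exp(-n\delta^2w^{m+2})$,*

$$\max_i|LF(\bar x_i)-\Delta_{\lim}f(z_i)|\le C\delta\|f\|_{C^3}+C\Big(\delta+\frac s{w^2}\Big)\ell.$$

For $F=f\circ Q$ we may take $\ell=0$. For any other $C^1$ extension of $f$ we may take $\ell=\|F\|_{C^1(\mathcal N)}$.

**A spectral consistency result.**

**Theorem 5.** *Assume Setting II and let $k\in\mathbb N$. For $\varepsilon\le\delta\le c_k$, with probability at least $1-2n\exp(-n\delta^2w^{m+2})$, the following holds for all $l\le k$. First,*

$$|\hat\lambda_l-\lambda_l|\le C_k\delta.$$

*Second, for every $\hat f$ with $L\hat f=\hat\lambda_l\hat f$ and $\|\hat f\|_n=1$, there is $f$ with $\Delta_{\lim}f=\lambda_lf$ and $\|f\|_{L^2(\mu)}=1$ such that*

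$$\|\hat f-\mathbf f\|_n\le C_k\delta.$$

The operators $L$ and $\mathcal L_{\rm aug}$ have the same eigenvectors. For $\delta>c_k$, the eigenvector bound holds trivially after enlarging $C_k$.

Two special cases connect these theorems with [LN].

- *The original graph.* Under (2.2), the choice $\delta=\varepsilon$ gives error $O(\varepsilon)$ for the test functions $f\circ Q$ and for eigenpairs, once $n\varepsilon^{2+\tau(m+2)}\ge C\log n$. By Proposition 3(ii), this condition cannot in general be replaced by (1.1).
- *The original rates.* Keep $s$ and $\sigma$ as in (2.2), but set $w=\varepsilon$. Then $\kappa$ depends only on $m$, and $s/w^2\le\varepsilon$. Theorem 4 gives error $C\delta\|F\|_{C^3(\mathcal N)}$ for every $F\in C^3(\mathcal N)$ and $\varepsilon\le\delta\le1/\varepsilon$, except with probability $2n\exp(-n\delta^2\varepsilon^{m+2})$. Theorem 5 gives error $C_k\varepsilon$, except with probability $2n\exp(-n\varepsilon^{m+4})$.

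**A realizability result.**

**Theorem 6.** *Assume Setting III. On the event of Theorem 5, for every $\tilde\delta\in(0,1)$ and every minimizer $Y^*$ of (3.1), there is a ReLU network $f_\theta$ such that*

$$\|a^{-1/2}Y^*-Y_\theta\|_F\le C_k(\delta+\tilde\delta).$$

*Its depth is at most $C\log(2/\tilde\delta)$ and its width is at most $Ck\tilde\delta^{-m}$. It has at most $C(k\tilde\delta^{-m}+d)$ nonzero parameters, each of magnitude at most $C_k$.*

The factor $a^{-1/2}$ is absent in [LN] but cannot be dropped. Indeed, $\|Y^*\|_F\ge\sqrt a$ and $a$ may be arbitrarily large, while networks of bounded size and weights are uniformly bounded on $\mathcal N$.

## 5 Counterexamples

The step that fails in [LN] is the Taylor lemma in their Section 6.3 and Appendix F. It treats the weight as essentially constant on a ball of radius $\varepsilon$. By (1.3), the weight decays on the scale $w\ll\varepsilon$.

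*Proof of Proposition 3.* By rotation invariance, the $z_i$ are i.i.d. uniform and $q$ is constant. Also $q\ge c$, since an unconditioned augmented point lies in $\mathcal N$ with probability at least $\mathbb P(|N(0,\sigma^2I_2)|<s)$, which depends only on $\eta$. Thus $\Delta_{\rm aug}f=-\frac12q^2f''$. All statements below hold with probability tending to one.

(i) Binomial tail bounds give $\max_iN_i\le Cn\varepsilon$. By (1.4),

$$\max_i|\mathcal L_{\rm aug}(f\circ Q)(\bar x_i)|\le C\varepsilon^{\tau-2}\to0.$$

On the other hand, some $z_i$ has $f(z_i)\ge1/2$, and there $\Delta_{\rm aug}f(z_i)\ge\pi^2q^2$.

(ii) Here $w=n^{-11}$. We first show that the weights are widely separated. The arc distances $t_{ij}$ between $z_i$ and $z_j$, for $i<j$, are uniform on $[0,1/2]$ and pairwise independent. By a union bound, any two differ by at least $n^{-5}$. With $R=1/2\pi$,

$$\min_{\zeta\in\mathcal M}\tfrac12\big(|z_i-\zeta|^2+|z_j-\zeta|^2\big)=\Phi(t_{ij}),\qquad\Phi(t)=2R^2(1-\cos\pi t).$$

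On $[0,1/2]$ we have $|\Phi(t)-\Phi(t')|\ge c|t-t'|^2$. Bound (1.2) above by the maximum of its integrand, and below by the integral over an arc of length $w$ around the minimizer. Since $s\le w$, this gives

$$w^2\log\omega(\bar x_i,\bar x_j)=-\Phi(t_{ij})+O(w).$$

So the logarithms of any two weights differ by at least $cn^{12}$. In particular, the larger weight is at least $n^{10}$ times the smaller.

The graph is connected, because each of $\lceil4/\varepsilon\rceil$ equal arcs contains some $z_i$. Insert its edges in decreasing order of weight, and let $\omega_*$ be the weight of the edge that first makes it connected. Just before that edge is inserted there are two components. Each is connected by edges of weight at least $n^{10}\omega_*$, and every edge between them has weight at most $\omega_*$.

Let $u$ be a unit vector of mean zero that is constant on both components. Since $\sum_{i<j}(u_i-u_j)^2=n^2$, its energy satisfies

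$$\sum_{\rm edges}\omega(\bar x_i,\bar x_j)(u_i-u_j)^2\le n^2\omega_*.$$

The eigenvector $\hat f$ minimizes this energy among unit vectors of mean zero. It therefore changes by at most $n^{-4}$ along each heavy edge, and is uniformly within $n^{-3}$ of a vector with only two values.

Every unit second eigenfunction is $f=\sqrt2\cos2\pi(t-t_0)$. Uniformly in $t_0$, each of the sets $\{f\ge1\}$, $\{|f|\le1/3\}$ and $\{f\le-1\}$ contains at least $cn$ of the $z_i$. On one of these sets, $f$ stays at distance at least $1/3$ from both values. Hence $\|\hat f-\mathbf f\|_n\ge c$. ∎

## 6 Pointwise consistency of the augmentation graph Laplacian

### 6.1 From augmented points to their projections

Put $\Gamma_t=\Gamma_t(z,z')=e^{-|z-z'|^2/32t^2}$. The following lemma is proved in Appendix B by completing a square.

**Lemma 7.** *Let $p=1$ or $p=\rho$, let $0<t\le1$, and let $\vartheta=O(s)$ be a measurable function on $\mathcal M$. For all $z,z'\in\mathcal M$,*

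$$\frac1{\alpha t^m}\int_{\mathcal M}\exp\Big(-(1+\vartheta(\zeta))\frac{|z-\zeta|^2+|z'-\zeta|^2}{2t^2}\Big)p(\zeta)\,d\mathcal V(\zeta)=e^{-|z-z'|^2/4t^2}\,\frac{p(z)+p(z')}2+O\big((t^2+s)\Gamma_t\big).$$

We apply it once at the scale of the weights and once at the scale of the noise. Let $b(\nu)=e^{-|\nu|^2/2w^2}$, which is $1+O(\varepsilon^2)$ for $|\nu|<s$. Let $\gamma$ be the density of $N(0,\sigma^2I_{d-m})$ conditioned on $|\nu|<s$.

**Proposition 8.** *For all $x,x'\in\mathcal N$ and all $j$,*

$$\omega(x,x')=\alpha w^m\,b(\nu)b(\nu')\Big[e^{-|z-z'|^2/4w^2}\,\frac{\rho(z)+\rho(z')}2+O(\varepsilon w\,\Gamma_w)\Big], \tag{6.1}$$

$$dP_j(x)=(1+O(s))\,\gamma(\nu)\,d\nu\,d\mu(z). \tag{6.2}$$

*Proof.* For (6.1), insert (2.5) into (1.2), apply Lemma 7 with $t=w$, and use $w^2+s\le2\varepsilon w$.

For (6.2), let $p_0=\mathbb P(|N(0,\sigma^2I_{d-m})|<s)$. By (2.5), the unconditioned law of a point with parent $\zeta$, restricted to $\mathcal N$, is

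$$(1+O(s))\,p_0\,\gamma(\nu)\,(2\pi\sigma^2)^{-m/2}e^{-(1+O(s))|z-\zeta|^2/2\sigma^2}\,d\nu\,d\mathcal V(z). \tag{6.3}$$

We use Lemma 7 with its two points equal and $t=\sqrt2\sigma$, so that $\alpha t^m=(2\pi\sigma^2)^{m/2}$ and $t^2=O(s)$.

Integrating (6.3) in $\nu$ and $z$ shows that the point lands in $\mathcal N$ with probability $(1+O(s))p_0$, whatever $\zeta$ is. Conditioning its fewer than $C_0$ siblings to lie in $\mathcal N$ therefore changes the law of the parent only by a factor $1+O(s)$. Integrating (6.3) against $d\mu(\zeta)$ gives $(1+O(s))\,p_0\,\gamma(\nu)\,d\nu\,d\mu(z)$. Normalizing proves (6.2). ∎

Now write

$$LF(\bar x_i)=\frac1n\sum_jK(\bar x_i,\bar x_j)\big(F(\bar x_i)-F(\bar x_j)\big),\qquad K(x,x')=\frac{\omega(x,x')\,\mathbf 1_{\{|x-x'|\le\varepsilon\}}}{\alpha w^mZ}.$$

From (6.1) and $w/2+2s\le\varepsilon$, we obtain

$$c\,w^{-m-2}\,\mathbf 1_{\{|z-z'|\le w/2\}}\le K(x,x')\le Cw^{-m-2}\,\Gamma_w. \tag{6.4}$$

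### 6.2 From nonlocal to local

**Lemma 9.** *For all $x\in\mathcal N$ and all $j$,*

$$\int K(x,x')\big(f(z)-f(z')\big)\,dP_j(x')=\Delta_{\lim}f(z)+O(\varepsilon\|f\|_*).$$

*Proof.* Assume $\|f\|_*=1$, so that $|f(z)-f(z')|\le C|z-z'|$. Write $z'=\varphi_z(v)$. Only $|v|\le2\varepsilon$ contributes.

First we replace the cutoff $|x-x'|\le\varepsilon$ by $|v|\le\varepsilon$. By (2.3), (2.5) and $s\le\varepsilon^2$, we have $|x-x'|^2=|v|^2+O(\varepsilon^4)$. So the two cutoffs disagree only on a shell $\big||v|-\varepsilon\big|\le C\varepsilon^3$, of volume $O(\varepsilon^{m+2})$. By (6.1) and (6.2), the replacement costs at most

$$C\varepsilon\,(\varepsilon/w)^{m+2}e^{-c\varepsilon^2/w^2}\le C\varepsilon.$$

Next, by (2.4), any change in the kernel of size $O(\varepsilon w)\,w^{-m-2}\Gamma_w$ costs $O(\varepsilon)$. This removes the error terms of (6.1) and (6.2). It also removes the error term in the expansion

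$$e^{-|z-z'|^2/4w^2}\,\frac{\rho(z)+\rho(z')}2\,d\mu(z')=\Big[e^{-|v|^2/4w^2}\big(\rho^2+\tfrac32\rho\,\nabla\rho\cdot v\big)+O(w^2\Gamma_w)\Big]dv,$$

which follows from (2.3) and Taylor's formula. On the right, $\rho$ and $\nabla\rho$ are evaluated at $z$.

The normal variable now integrates out to $\bar b=\int b\gamma\,d\nu'$, which does not depend on $z'$. What remains is

$$\frac{b(\nu)\bar b}Z\int_{|v|\le\varepsilon}e^{-|v|^2/4w^2}\big(\rho^2+\tfrac32\rho\,\nabla\rho\cdot v\big)\big(f_z(0)-f_z(v)\big)\,dv.$$

The last factor has even part $-\frac12D^2f_z(0)[v,v]+O(|v|^3)$ and odd part $-\nabla f\cdot v+O(|v|^2)$. By symmetry and the definition of $Z$, the expression equals

$$b(\nu)\bar b\,\Big(-\tfrac12\rho^2\Delta_{\mathcal M}f-\tfrac32\rho\,\nabla\rho\cdot\nabla f+O(w)\Big).$$

Since $b(\nu)\bar b=1+O(\varepsilon^2)$, the lemma follows. ∎

### 6.3 Proof of Theorem 4

Put $T=n\delta^2w^{m+2}$. Theorems 4 and 5 assert nothing when $T<\log2$, so from now on we assume $T\ge\log2$. We prove a slightly more general bound, which Section 7 will use. For every $A\ge1$, with probability at least $1-2ne^{-AT}$,

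$$\max_i|LF(\bar x_i)-\Delta_{\lim}f(z_i)|\le CA\delta(\|f\|_*+\ell)+C\ell s/w^2. \tag{6.5}$$

Theorem 4 follows by taking $A=1$.

Fix $i$, condition on the family of $x=\bar x_i$, and set $h(x')=K(x,x')(F(x)-F(x'))$. By Lemma 9, (6.2), (6.4) and (2.4), for every $j$,

$$\int h\,dP_j=\Delta_{\lim}f(z)+O(\varepsilon\|f\|_*+\ell s/w^2).$$

We also have $|F(x)-F(x')|\le C(\|f\|_*+\ell)(|z-z'|+w)$. By (6.4), it follows that

$$|h|\le B\,\Gamma_w^{1/2},\qquad B=C(\|f\|_*+\ell)\,w^{-m-1}.$$

Hence $|h|\le B$ and $\int h^2dP_j\le CB^2w^m$.

It remains to bound $\frac1n\sum_j\big(h(\bar x_j)-\int h\,dP_j\big)$. By Lemma 11, the other families contribute at most $CAB\delta w^{m+1}$, except with probability $2e^{-AT}$. The family of $\bar x_i$ contributes at most $2C_0B/n$. This is of the same order, because $1/n=\delta^2w^{m+2}/T\le2\delta w^{m+1}$. A union bound over $i$ proves (6.5). ∎

## 7 Spectral consistency of the augmentation graph Laplacian

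### 7.1 Outline for the proof of Theorem 5

By (6.5), the sampled eigenfunctions $\mathbf f_1,\dots,\mathbf f_J$ are approximate eigenvectors of $L$. We must show that $L$ has no further low eigenvalues. For this it is enough that $L$ is large on the orthogonal complement of these vectors. The next proposition, proved in Section 7.3, provides such a bound.

**Proposition 10.** *Let $\varepsilon\le\delta\le1$ and $T\ge\log2$. With probability at least $1-ne^{-T}$, both of the following hold.*

*(a) For every $g\in C^1(\mathcal M)$, we have $\big|\frac1n\sum_ig(z_i)-\int g\,d\mu\big|\le Cw\|g\|_{C^1}$.*

*(b) If $J\ge1$, $w\le c_J$, and $u\in\mathbb R^n$ is orthogonal to $\mathbf f_1,\dots,\mathbf f_J$, then*

$$\langle Lu,u\rangle_n\ge c_*\lambda_{J+1}\|u\|_n^2.$$

*The constant $c_*\in(0,1]$ does not depend on $J$.*

The value of $c_*$ is irrelevant, since $\lambda_{J+1}\to\infty$. This is why no sharp energy comparison is needed.

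### 7.2 Proof of Theorem 5

Fix $J$ with $c_*\lambda_{J+1}\ge\lambda_k+1$. In this proof, constants may depend on $k$.

Apply (6.5) to $f_1\circ Q,\dots,f_J\circ Q$ with $A=2+\log_2J$. Since $e^{-T}\le1/2$, the total failure probability is at most $2Jne^{-AT}\le ne^{-T}$. Apply Proposition 10 as well, with $g=f_if_j$ in (a). With probability at least $1-2ne^{-T}$, statement (b) holds and

$$\|L\mathbf f_j-\lambda_j\mathbf f_j\|_n\le C\delta,\qquad\langle\mathbf f_i,\mathbf f_j\rangle_n=\mathbf 1_{\{i=j\}}+O(\delta)\qquad(i,j\le J).$$

For $\delta\le c_k$, the Gram–Schmidt process gives orthonormal vectors $e_j=\mathbf f_j+\sum_{i\le J}O(\delta)\,\mathbf f_i$ with the same span. As $\|L\mathbf f_i\|_n\le C$, they also satisfy $\|Le_j-\lambda_je_j\|_n\le C\delta$. Let $P$ be the orthogonal projection onto their span, let $P^\perp=I-P$, and define

$$\tilde L=\sum_{j\le J}\lambda_j\langle\,\cdot\,,e_j\rangle_n\,e_j+P^\perp LP^\perp.$$

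The self-adjoint operator $D=L-\tilde L$ satisfies $\|DP\|_{\rm op}\le C\delta$ and $P^\perp DP^\perp=0$. Hence $D=DP+PDP^\perp$, and

$$\|L-\tilde L\|_{\rm op}\le2\|DP\|_{\rm op}\le C\delta.$$

By (b), $\tilde L\ge\lambda_k+1$ on the range of $P^\perp$. So the eigenvalues of $\tilde L$ below $\lambda_k+1$ are exactly those of $\Delta_{\lim}$, with the same multiplicities and with eigenvectors $e_j$. Weyl's inequality now gives $|\hat\lambda_l-\lambda_l|\le C\delta$ for $l\le k$.

If $L\hat f=\hat\lambda_l\hat f$ and $\|\hat f\|_n=1$, then $\|(\tilde L-\lambda_l)\hat f\|_n\le C\delta$. Every other eigenvalue of $\tilde L$ is at distance at least $\min\{1,\min_{\lambda_j\ne\lambda_l}|\lambda_j-\lambda_l|\}$ from $\lambda_l$. Therefore $\hat f$ is within $C\delta$ of a unit vector $\sum_{j:\lambda_j=\lambda_l}t_je_j$. The eigenfunction $f=\sum_{j:\lambda_j=\lambda_l}t_jf_j$ has the required properties. ∎

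### 7.3 Proof of Proposition 10

We build a partition of unity indexed by the sample points and use it to interpolate.

Let $\mathcal Y$ be a maximal $w/16$-separated subset of $\mathcal M$. For $y\in\mathcal Y$, put

$$\chi_y(z)=(1-8|z-y|/w)_+,\qquad\phi_y=\chi_y\Big/\sum_{y'\in\mathcal Y}\chi_{y'}.$$

The denominator is at least $1/2$, and the supports have bounded overlap. Thus

$$\sum_y\phi_y=1,\qquad\sum_y|\nabla\phi_y|\le C/w\ \text{ a.e.},\qquad\int\phi_y\,d\mu\asymp w^m.$$

Moreover $|\mathcal Y|\le Cw^{-m}=Cn\delta^2w^2/T\le n$. Apply Lemma 11 to each $\phi_y\circ Q$, with $B=1$ and $A=2$, and use (6.2). Except with probability $2ne^{-2T}\le ne^{-T}$,

$$n_y:=\sum_i\phi_y(z_i)=(1+O(w))\,n\int\phi_y\,d\mu\qquad\text{for all }y\in\mathcal Y. \tag{7.1}$$

The rest of the proof is deterministic.

Define $\psi_i=\sum_y\phi_y(z_i)\,\phi_y/n_y$. These functions are nonnegative and sum to one, and $\psi_i$ vanishes outside $B(z_i,w/4)$. By (7.1),

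$$\int\psi_i\,d\mu=\frac{1+O(w)}n,\qquad\psi_i+w|\nabla\psi_i|\le\frac C{nw^m},\qquad\sum_i|\nabla\psi_i|\le\frac Cw. \tag{7.2}$$

For $u\in\mathbb R^n$, set $U=\sum_iu_i\psi_i$. Since $n\int g\psi_i\,d\mu=g(z_i)+O(w\|g\|_{C^1})$, we have

$$\Big|\int gU\,d\mu-\langle\mathbf g,u\rangle_n\Big|\le Cw\|g\|_{C^1}\|u\|_n. \tag{7.3}$$

Taking $u=(1,\dots,1)$ proves (a).

For (b), write

$$E=\langle Lu,u\rangle_n=\frac1{2n^2}\sum_{i,j}K(\bar x_i,\bar x_j)(u_i-u_j)^2.$$

The supports of $\psi_i$ and $\psi_j$ meet only if $|z_i-z_j|\le w/2$. So (7.2) and the lower bound in (6.4) give

$$\int(\psi_i+w|\nabla\psi_i|)\,\psi_j\,d\mu\le\frac{Cw^2}{n^2}K(\bar x_i,\bar x_j). \tag{7.4}$$

Because $\sum_i\psi_i=1$, we have the two identities

$$\sum_iu_i^2\psi_i-U^2=\frac12\sum_{i,j}(u_i-u_j)^2\psi_i\psi_j,\qquad\nabla U=\sum_{i,j}(u_i-u_j)\,\psi_j\nabla\psi_i.$$

By Cauchy–Schwarz and (7.2), the second implies $|\nabla U|^2\le\frac Cw\sum_{i,j}(u_i-u_j)^2\psi_j|\nabla\psi_i|$. Integrating and using (7.4), we find

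$$\tfrac12\|u\|_n^2\le\int U^2d\mu+Cw^2E,\qquad\int|\nabla U|^2d\mu\le CE. \tag{7.5}$$

Now let $u$ be orthogonal to $\mathbf f_1,\dots,\mathbf f_J$, and expand $U$ in the basis $(f_j)$. Inequality (7.3) controls the first $J$ coefficients, and the quadratic form of $\Delta_{\lim}$ controls the rest:

$$\int U^2d\mu\le C_Jw^2\|u\|_n^2+\frac1{2\lambda_{J+1}}\int|\nabla U|^2\rho^3\,d\mathcal V.$$

Together with (7.5), this gives

$$\big(\tfrac12-C_Jw^2\big)\|u\|_n^2\le C\big(\lambda_{J+1}^{-1}+w^2\big)E,$$

where $C$ does not depend on $J$. Statement (b) follows once $C_Jw^2\le1/4$ and $w^2\le\lambda_{J+1}^{-1}$. ∎

## 8 Proof of Theorem 6

By the theorem of Eckart and Young (1936), every best Frobenius approximation of rank at most $k$ to a positive semidefinite matrix is a truncation of a spectral decomposition to its $k$ largest eigenvalues. Hence

$$Y^*=n^{-1/2}\,[\hat f_1\cdots\hat f_k]\,\operatorname{diag}\Big(\sqrt{a-\alpha\kappa\hat\lambda_l}\Big)_{l\le k}\,O,$$

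where the $\hat f_l$ are $\langle\cdot,\cdot\rangle_n$-orthonormal eigenvectors of $L$ and $O$ is orthogonal. By Theorem 5, each column of $\sqrt{n/a}\,Y^*$ is within $C_k\delta$, in the norm $\|\cdot\|_n$, of some $\mathbf g$ with $\|g\|_{C^1}\le C_k$.

By Whitney's projection argument (Guillemin and Pollack, 1974, Ch. 1, §8), some linear map $\Pi:\mathbb R^d\to\mathbb R^{2m+1}$ embeds $\mathcal M$. Scale it so that $\|\Pi(z-z')\|_1\ge|z-z'|$ on $\mathcal M$. Let $\mathcal Y'$ be a $\tilde\delta$-net of $\mathcal M$ with at most $C\tilde\delta^{-m}$ points, and define

$$G(x)=\min_{y\in\mathcal Y'}\big\{g(y)+\operatorname{Lip}(g)\,\|\Pi(x-y)\|_1\big\}.$$

On $\mathcal M$ we have $g\le G\le g+C_k\tilde\delta$. Since $G$ is $C_k$-Lipschitz on $\mathbb R^d$, it follows that $|G(\bar x_i)-g(z_i)|\le C_k(\tilde\delta+s)$.

The function $G$ is computed by a ReLU network. The first layer computes $(\pm\Pi x)_+$, and the second computes $(\pm\Pi(x-y))_+$ for all $y\in\mathcal Y'$. A binary tree then takes the minimum, using $\min(t,t')=t_+-(-t)_+-(t-t')_+$ (compare Arora et al., 2018). After the first layer, there are $O(\tilde\delta^{-m})$ neurons, each with $O(m)$ inputs, in $O(\log(2/\tilde\delta))$ layers.

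Run the $k$ networks in parallel with a common first layer, and multiply the outputs by $n^{-1/2}$. As $s\le\delta$, the resulting network has the stated size and accuracy. ∎

## References

D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 4:675–714, 2014.

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 60:123–175, 2022.

X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 61:132–190, 2022.

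V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20:827–887, 2020.

N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.*, 8:1325–1368, 2007.

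B. Helffer and J. Sjöstrand. Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations*, 9:337–408, 1984.

B. Landa, R. R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*, 3:388–413, 2021.

[LN] C. Li and A. M. Neuman. Consistency of augmentation graph and network approximability in contrastive learning. *J. Mach. Learn. Res.*, 27(178):1–68, 2026. arXiv:2502.04312.

T. Mantuano. Discretization of compact Riemannian manifolds applied to the spectrum of Laplacian. *Ann. Global Anal. Geom.*, 27:33–46, 2005.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

M. E. Taylor. *Partial Differential Equations III*, 2nd edition. Springer, 2011.

## Appendix A. A concentration result

**Lemma 11.** *Let $h:\mathcal N\to\mathbb R$ satisfy $|h|\le B$ and $\int h^2dP_j\le CB^2w^m$ for all $j$. Let $I$ be a union of families, $A\ge1$, $0<\delta\le1/w$ and $T=n\delta^2w^{m+2}$. With probability at least $1-2e^{-AT}$,*

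$$\Big|\frac1n\sum_{j\in I}\Big(h(\bar x_j)-\int h\,dP_j\Big)\Big|\le C'AB\delta w^{m+1}.$$

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, §2.8). It says that a sum of independent centered variables, each bounded by $M$ and with total variance at most $V$, exceeds $\sqrt{2Vu}+Mu$ in absolute value with probability at most $2e^{-u}$.

Apply it to the centered sums over the individual families. We may take $M=2C_0B$ and, by Cauchy–Schwarz, $V=C_0nCB^2w^m$. With $u=AT$, the threshold divided by $n$ is at most a constant times $\sqrt A\,B\delta w^{m+1}+AB\delta^2w^{m+2}$. Since $\delta w\le1$, the claim follows. ∎

## Appendix B. Proof of Lemma 7

First let $\vartheta=0$, and allow $0<t\le2$. Call a term *negligible* if it is $O\big(t^{m+2}e^{-|z-z'|^2/16t^2}\big)$. We must show that the integral differs from $\alpha t^m$ times the main term by a negligible amount.

Put $S=|z-\zeta|^2+|z'-\zeta|^2$, so that $S\ge|z-z'|^2/2$. Where $S\ge r^2/2$, we have

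$$e^{-S/2t^2}\le e^{-r^2/8t^2}\,e^{-|z-z'|^2/8t^2},$$

so this region is negligible. If $|z-z'|\ge r$, the region is all of $\mathcal M$. The main term is then negligible too, and we are done.

Otherwise $z'=\varphi_z(v)$, and we may restrict the integral to $\zeta=\varphi_z(u)$ with $|u|<r$. By (2.3) and the bound $|e^{-y}-1|\le y$ for $y\ge0$, it becomes

$$\int_{|u|<r}e^{-(|u|^2+|u-v|^2)/2t^2}\Big[p(z)+\nabla p(z)\cdot u+O\Big(|u|^2+\frac{|u|^4+|v|^4}{t^2}\Big)\Big]du.$$

The exponential is at most $e^{-|u|^2/4t^2}e^{-|v|^2/8t^2}$, so extending the integral to $\mathbb R^m$ adds a negligible term. Since $|u|^2+|u-v|^2=2|u-v/2|^2+|v|^2/2$, we are left with a Gaussian integral centered at $v/2$. Its value is

$$\alpha t^m e^{-|v|^2/4t^2}\Big[p(z)+\tfrac12\nabla p(z)\cdot v+O\big(t^2+|v|^4/t^2\big)\Big].$$

The error term here is negligible, because $|z-z'|^2\le2|v|^2$. We also have

$$p(z)+\tfrac12\nabla p(z)\cdot v=\frac{p(z)+p(z')}2+O(|v|^2),\qquad e^{-|z-z'|^2/4t^2}=e^{-|v|^2/4t^2}\big(1+O(|v|^4/t^2)\big),$$

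and the errors from these two substitutions are negligible for the same reason. This proves the lemma for $\vartheta=0$.

For general $\vartheta=O(s)$, use $|e^{-(1+\vartheta)y}-e^{-y}|\le Cs\,e^{-y/2}$ with $y=S/2t^2$. The integral changes by at most $Cs\int e^{-S/4t^2}p\,d\mathcal V$. By the case just proved, with $\sqrt2\,t$ in place of $t$, this is $O(s\,t^m\Gamma_t)$. ∎
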